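# Conformal Calibration of Real-Time Value at Risk with Owen-Scrambled Binary Digital Nets: The Sharp Coverage Exponent in Dimension Three and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal calibration gives a real-time Value at Risk (VaR) estimator a model-free coverage guarantee when the calibration scenarios are simulated independently. We study how much of this guarantee survives when the $n=2^m$ scenarios come from a base-2 $(t,m,d)$-net with Owen's nested uniform scrambling, for fixed $d$ and $t$. Let $\gamma_d=(3d-1)/(4d-2)$. For $d\ge2$, calibration at the $k$th smallest score has coverage at least $k/n-n^{-\gamma_d}\,\mathrm{polylog}(n)$ for every loss model and every fitted predictor. For $d\ge3$, large $n$, $k/n$ bounded away from $0$ and $1$, and every digital net, including Sobol' points, we construct a loss model whose coverage falls below $k/n$ by a constant times $n^{-\gamma_d}$. For these nets, the usual conformal rank is therefore invalid, and the rank correction needed for model-free validity is $n^{(d-1)/(4d-2)}$ up to logarithmic factors.

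## 1. Introduction

A financial institution that monitors risk during the trading day has little time to simulate once the risk factors are observed. The offline-simulation-online-estimation (OSOA) framework performs the simulation in advance and leaves only a function evaluation for the online stage (Hong and Jiang, 2019; Jiang et al., 2020). Within this framework, Wang et al. (2026) learn the conditional Value at Risk (VaR) with a quantile regression forest (QRF) and shift it by a quantile of held-out residuals. Their Proposition 1 states that, under exchangeability, the shifted estimator covers the loss with at least the target probability $\alpha$, whatever the loss model and the fitted forest.

That probability is an average over calibration samples. With $n$ independent scenarios, the coverage realized by one calibration run fluctuates at order $n^{-1/2}$. In OSOA, however, the scenarios are simulated, so the analyst may choose their design. A standard choice in computational finance is a scrambled net. Each scenario then has the correct distribution, but the scenarios are no longer exchangeable with the future market outcome.

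In this paper, we ask how far the guarantee of Wang et al. (2026) extends to such designs. We measure the shortfall of coverage below $k/n$ when the $k$th smallest residual is used. Under independent or ordinary stratified sampling, the shortfall is at most $1/n$. For Owen-scrambled binary digital nets of fixed quality and fixed dimension $d\ge3$, and $k/n$ bounded away from $0$ and $1$, we show that its worst-case order is $n^{-\gamma_d}$ up to logarithmic factors, where
$$
\gamma_d=\frac{3d-1}{4d-2}=\frac34+\frac1{8d-4}.
$$
Thus the exponent is $4/5$ in dimension three and $11/14$ in dimension four.

Our contributions are the following.

1. We prove that the shortfall is at most $n^{-\gamma_d}$, up to logarithmic factors, for every Owen-scrambled base-2 net of fixed quality and fixed dimension $d\ge2$ (Theorem 1). The loss and the predictor need only be measurable. This matters because forest residuals are discontinuous.

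2. We construct a matching example for every such net that is digital, when $d\ge3$, $n$ is large, and $k/n$ is bounded away from $0$ and $1$ (Theorem 2). The example depends on $n$, $k$, and the unscrambled net.

3. For these digital nets and fixed $\alpha$, we identify the smallest valid rank correction up to logarithmic factors (Corollary 1). The corrected estimator keeps the model-free guarantee, and its realized coverage converges faster than $n^{-1/2}$ when, for example, the covered region is convex. Every valid deterministic rank overcovers by at least order $n^{-\gamma_d}$, even when the residual is a single input coordinate.

### 1.1. Literature Review

Three bodies of work bear on this question.

**Offline simulation online estimation.** Jiang et al. (2020) study online estimation of large-loss probabilities. Wang et al. (2026) treat VaR and add the conformal step, using independent offline scenarios. We keep their estimator and change the design of its calibration sample.

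**Conformal prediction beyond exchangeability.** The calibration step is a one-sided form of conformalized quantile regression (Romano et al., 2019). Vovk (2012) studies realized coverage under independent sampling. For nonexchangeable data, the coverage loss has been bounded through total variation distances (Barber et al., 2023), concentration inequalities (Oliveira et al., 2024), and Kolmogorov–Smirnov distances (Paul and Kuchibhotla, 2026). These general bounds do not identify the worst case for scrambled nets.

**Scrambled nets and quantile estimation.** Owen (1995) introduced nested uniform scrambling. Owen (1997, 1998) analyzed its variance by a Haar decomposition, which we also use. Pan and Owen (2023) relate the variance for binary digital nets to linear relations among rows of the generating matrices, and our Lemma 3 rests on the same algebra. Loh (2003) proves a central limit theorem under smoothness conditions, and He and Wang (2021) bound quantile errors under regularity conditions. We know of no published determination of the worst-case coverage error for Owen-scrambled nets. Our Lemma 2 follows the argument of Bahadur (1966), which by itself yields only the exponent $3/4$.

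Section 2 states the problem, and Section 3 describes the estimator. Section 4 proves the upper bound. Section 5 gives the matching example and its consequences, and Section 6 concludes.

## 2. Problem Formulation

Let $\mathbf X(u)$ be the risk factors at the monitoring time $u$, and let $L(\tau)$ be the portfolio loss at the risk horizon $\tau>u$. The simulator is a Borel map that turns a uniform vector in $[0,1)^d$ into $(\mathbf X(u),L(\tau))$. Here $d$ counts random inputs rather than assets. As in Wang et al. (2026), the simulated loss is treated as exact.

A predictor $\hat v_\alpha$ of the conditional VaR is trained on a separate, independent sample, on which we condition. The conformity score $L(\tau)-\hat v_\alpha(\mathbf X(u))$ is then a Borel function $s$ of the input vector. Given calibration inputs $U_1,\dots,U_n$, let $s_{(k)}$ be the $k$th smallest of $s(U_1),\dots,s(U_n)$. The calibrated estimator is
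$$
\hat v^{\mathrm c}_\alpha(\mathbf x)=\hat v_\alpha(\mathbf x)+s_{(k)}.
$$
The future outcome is generated by an independent uniform input $U_0$. The *coverage* is
$$
\mathrm C_k(s)=\mathbb P\{L(\tau)\le\hat v^{\mathrm c}_\alpha(\mathbf X(u))\}=\mathbb P\{s(U_0)\le s_{(k)}\}.
$$
The *realized coverage* is the same probability conditional on $U_1,\dots,U_n$.

We call a deterministic rank $k$ *valid* if $\mathrm C_k(s)\ge\alpha$ for every Borel $s$. A model-free guarantee requires this. Indeed, if $\mathbf X(u)$ is constant and the loss equals $s$, the predictor cancels and the coverage is $\mathrm C_k(s)$. Under independent sampling, the usual rank $\lceil\alpha(n+1)\rceil$ is valid whenever it is at most $n$.

## 3. The Scrambled-Net Conformal Estimator

A *dyadic box of shape* $q=(q_1,\dots,q_d)$ is a product of dyadic intervals of lengths $2^{-q_j}$. We write $|q|=\sum_jq_j$, and $|B|$ for the volume of a set $B$.

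**Assumption 1.** *We have $n=2^m$, and $a_1,\dots,a_n\in[0,1)^d$ form a $(t,m,d)$-net in base 2. That is, $0\le t\le m$ and every dyadic box of volume $2^{t-m}$ contains exactly $2^t$ of the points.*

**Assumption 2.** *The net is digital. That is, its points can be indexed by $i\in\mathbb F_2^m$ so that the $l$th binary digit of the coordinate $a_{ij}$ is a linear functional $c_{j,l}(i)$.*

The first $2^m$ Sobol' points satisfy both assumptions for all large $m$, with $t$ depending only on $d$ (see Niederreiter, 1992). Assumption 2 is needed only for the lower bound.

The estimator is computed in two stages.

1. **The Offline Stage: Scrambling and Calibration.** For every coordinate $j$ and finite binary word $w$, draw an independent fair bit $\eta_{j,w}$. If $a_{ij}$ has digits $b_1,b_2,\dots$, let the $l$th digit of $U_{ij}$ be $b_l+\eta_{j,(b_1,\dots,b_{l-1})}$ modulo 2. Run the simulator at $U_1,\dots,U_n$ and compute $s_{(k)}$.

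2. **The Online Stage: Estimation.** Observe $\mathbf x(u)$ and report $\hat v_\alpha(\mathbf x(u))+s_{(k)}$.

Each $U_i$ is uniform, and the scrambled points almost surely form a $(t,m,d)$-net (Owen, 1995). We call the bits $\eta_{j,w'}$ for all words $w'$ that begin with $w$, including $w$ itself, the *subtree* at $(j,w)$.

For comparison, consider ordinary stratification, with one independent uniform point in each of $n$ cells of equal volume. Replacing the point in the cell of $U_0$ by $U_0$ gives a design with the same law, of which $U_0$ is a uniformly chosen member. Only one point has been removed, so $\mathrm C_k(s)\ge(k-1)/n$. This argument fails for nets because many points share each scrambling bit.

## 4. Theoretical Guarantees

Throughout, $d\ge2$. Unless stated otherwise, constants depend only on $d$ and $t$. We write $\widetilde O(z)$ for a quantity bounded in absolute value by $Cm^Cz$. For a bounded Borel function $g$, define
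$$
\mathcal Dg=\sum_{i=1}^ng(U_i)-n\int g.
$$

We first express coverage through population ranks. Let $R(x)$ be $n$ times the volume of the set of $x'$ with $(s(x'),x_1')\le(s(x),x_1)$ in lexicographic order. Then $R(U_0)$ is uniform on $[0,n]$, and $R(x)<R(x')$ implies $s(x)\le s(x')$. Let $Y$ be the $k$th smallest of $R(U_1),\dots,R(U_n)$. It follows that
$$
\mathrm C_k(s)\ge\mathbb P\{R(U_0)<Y\}=\mathbb EY/n. \tag{1}
$$
If $s(U_0)$ has no atoms, equality holds and $Y/n$ is the realized coverage. We write $D(y)=\mathcal D\mathbf 1\{R\le y\}$ for $y\in\mathbb R$.

We next introduce the Haar decomposition. For $0\le l\le m$, let $Q^j_l$ average a function in coordinate $j$ over dyadic intervals of length $2^{-l}$. Let $Q^j_{m+1}$ be the identity, and let $Q^j_{-1}=0$. The operators
$$
\Delta_\ell=\prod_{j=1}^d\big(Q^j_{\ell_j}-Q^j_{\ell_j-1}\big),\qquad\ell\in\{0,\dots,m+1\}^d,
$$
are orthogonal projections that sum to the identity. If $|\ell|\le m-t$, the net integrates $\Delta_\ell g$ exactly. If $\ell\ne0$, then $\int\Delta_\ell g=0$. Hence
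$$
\mathcal Dg=\sum_{|\ell|>m-t}\ \sum_{i=1}^n\Delta_\ell g(U_i). \tag{2}
$$

For fixed $\ell$ with $\ell_j\ge1$, let $w_j(i)$ denote the first $\ell_j-1$ digits of $a_{ij}$. Averaging over the subtree at $(j,w_j(i))$ makes $U_{ij}$ uniform on a dyadic interval of length $2^{1-\ell_j}$. Since $Q^j_{\ell_j-1}\Delta_\ell=0$,
$$
\mathbb E\big[\Delta_\ell g(U_i)\,\big|\,\text{all bits outside the subtree at }(j,w_j(i))\big]=0. \tag{3}
$$

The first lemma is a concentration bound. Its proof uses the standard randomization method for degenerate U-statistics (see Giné et al., 2000).

**Lemma 1.** *Under Assumption 1, there is $\Lambda=Cm^{3d}$ such that every Borel $g$ with $|g|\le1$ satisfies*
$$
|\mathcal Dg|\le\Lambda\Big(1+n\int g^2\Big)^{1/2} \tag{4}
$$
*with probability at least $1-n^{-d-5}$.*

*Proof.* Fix $p\ge2$ and $\mu\ge1$. Let $A$ be the supremum of $\|\mathcal Dg\|_p$ over all $g$ with $|g|\le1$ and $n\int g^2\le\mu$. Clearly $A\le2n$.

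Take such a $g$ and an index $\ell$ in (2). Group the points by the tuple $w=(w_j(i))_{j:\ell_j\ge1}$, and let $h_w$ be the sum of $\Delta_\ell g(U_i)$ over group $w$. Each group lies in a dyadic box of volume at most $2^{t+d-m}$, so it has at most $2^{t+d}$ members.

Condition on the bits at words shorter than $\ell_j-1$ in each coordinate $j$. Then $h_w$ depends only on the subtrees at $(j,w_j)$, and by (3) it is centered in each of them. Symmetrizing in one coordinate at a time gives
$$
\Big\|\sum_wh_w\Big\|_p\le2^d\Big\|\sum_wh_w\prod_{j:\ell_j\ge1}r_{j,w_j}\Big\|_p,
$$
where the $r_{j,w_j}$ are new independent fair signs. Bonami's inequality states that a polynomial $F$ of degree at most $d$ in such signs satisfies $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ (Bonami, 1970). Therefore,
$$
\Big\|\sum_wh_w\Big\|_p\le Cp^{d/2}\Big\|\sum_wh_w^2\Big\|_{p/2}^{1/2}\le Cp^{d/2}\Big\|\sum_i\tilde g(U_i)\Big\|_p^{1/2},\qquad\tilde g=4^{-d}(\Delta_\ell g)^2.
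$$

We have $0\le\tilde g\le1$ and $n\int\tilde g^2\le n\int\tilde g\le\mu$, so $\|\sum_i\tilde g(U_i)\|_p\le\mu+A$. Summing over $\ell$ yields $A\le M\sqrt{\mu+A}$ with $M=Cm^dp^{d/2}$. Hence $A\le M^2+M\sqrt\mu$. Markov's inequality with $p=(d+5)\ln n$ and $\mu=1+n\int g^2$ completes the proof. ∎

Let $\mathcal E$ be the event that (4) holds for all of the following functions:

- $Q\mathbf 1\{y\le R\le y'\}$, where $0\le y\le y'\le n$ are integers and $Q=\prod_jQ^j_{l_j}$ with $0\le l_j\le m+1$;
- $\mathbf 1_B\mathbf 1\{R\le k\}$, where $B$ is a dyadic box with all sides at least $2^{-m}$.

There are $O(n^3+n^d)$ such functions, so $\mathbb P(\mathcal E^c)=O(n^{-4})$. On $\mathcal E$, every interval of length one contains $\widetilde O(1)$ of the values $R(U_i)$. Rounding endpoints to integers then shows that, on $\mathcal E$,
$$
D(y')-D(y)=\widetilde O\big(\sqrt{1+|y'-y|}\big)\quad\text{for all real }y,y'. \tag{5}
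$$

**Lemma 2.** *Under Assumption 1, let $V$ be a random variable such that $V=k-D(k)+\widetilde O(n^{1/4})$ with probability $1-O(n^{-1})$. Then*
$$
k-\mathbb EY=\mathbb E\,D(V)+\widetilde O(n^{1/8}).
$$

*Proof.* On $\mathcal E$, the number of values $R(U_i)\le Y$ is $k+\widetilde O(1)$, so $k-Y=D(Y)+\widetilde O(1)$. Since $D(-1)=0$, (5) gives $k-Y=\widetilde O(n^{1/2})$. A second application of (5) gives $k-Y=D(k)+\widetilde O(n^{1/4})$. Thus $V-Y=\widetilde O(n^{1/4})$ with probability $1-O(n^{-1})$, and a third application gives $k-Y=D(V)+\widetilde O(n^{1/8})$. On the exceptional event, both $k-Y$ and $D(V)$ are $O(n)$. ∎

For fixed $y$, $D(y)$ has mean zero. By Lemma 2, the main coverage error thus comes from evaluating $D$ at a point that depends on the same scrambling bits. The next theorem bounds this effect.

**Theorem 1.** *Suppose that Assumption 1 holds with $d\ge2$ and $m\ge1$. There is $C=C(d,t)$ such that, for every $1\le k\le n$ and every Borel score $s$,*
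$$
\mathrm C_k(s)\ge\frac kn-Cm^Cn^{-\gamma_d}.
$$
*If $s(U_0)$ has no atoms, then also $\mathrm C_k(s)\le k/n+Cm^Cn^{-\gamma_d}$.*

*Proof.* By enlarging $C$, we may assume that $m$ is large. Set
$$
K=n^{(d-1)/(2d-1)},\qquad V=k-D(k).
$$
Then $\sqrt K=n^{1-\gamma_d}\ge n^{1/6}$. By (1) and Lemma 2, it suffices to prove $\mathbb ED(V)=\widetilde O(\sqrt K)$. We do so in four steps.

**Step 1: Smoothing.**

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $G_v(x)=\varphi((v-R(x))/K)$. Then $\mathcal DG_v=\int\varphi'(z)D(v-Kz)\,\mathrm dz$, so (5) implies
$$
\mathbb ED(V)=\mathbb E\,\mathcal DG_V+\widetilde O(\sqrt K).
$$
The decomposition (2) has at most $(m+2)^d$ indices $\ell$. Fix one of them, and define $h_i(v)=(\Delta_\ell G_v)(U_i)$. It remains to show that
$$
\mathbb E\sum_ih_i(V)=\widetilde O(\sqrt K). \tag{6}
$$

**Step 2: Resampling subtrees.**

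Let $\ell_j'=\max\{\ell_j-1,0\}$, so that $|\ell'|>m-t-d$. For $S\subseteq\{1,\dots,d\}$, define
$$
n_S=\max\Big\{1,\ n\,2^{-\sum_{j\in S}\ell_j'}\Big\},\qquad J=\{j:n_{\{j\}}\le K^2\}.
$$
Since $K^2<n$, every $j\in J$ has $\ell_j'\ge1$. The set $J$ is nonempty. Otherwise, $\ell_j'<m/(2d-1)$ for all $j$, which gives $|\ell'|<2m/3$ and is impossible for large $m$.

For each $i$ and each $j\in J$, draw an independent copy of the subtree at $(j,w_j(i))$. For $S\subseteq J$, form the scrambled net that uses these copies in the coordinates $j\in S$, and let $V^{i,S}$ be its value of $V$. The function $h_i$ continues to use the original point $U_i$.

If $j\in S$, then $V^{i,S}$ does not depend on the original subtree at $(j,w_j(i))$. Thus (3) gives $\mathbb Eh_i(V^{i,S})=0$ for every nonempty $S$, and
$$
\mathbb E\sum_ih_i(V)=\mathbb E\sum_i\sum_{S\subseteq J}(-1)^{|S|}h_i(V^{i,S}). \tag{7}
$$

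Every resampled net has the same law as the original. All of them therefore satisfy $\mathcal E$ simultaneously with probability $1-O(n^{-3})$. Since $|h_i|\le2^d$, the complementary event contributes $O(n^{-2})$ to (7). We work on the simultaneous event from now on.

**Step 3: Mixed differences of $V$.**

Fix $i$, and let $v_i(\theta)$, $\theta\in[0,1]^J$, be the multi-affine function whose value at the indicator vector of $S$ is $V^{i,S}$. Thus
$$
v_i(\theta)=V+\sum_{\emptyset\ne S\subseteq J}\delta_S\prod_{j\in S}\theta_j,\qquad\delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}V^{i,S'}.
$$

Recall that $V=2k-\sum_{i'}\mathbf 1\{R(U_{i'})\le k\}$. If $w_j(i')\ne w_j(i)$ for some $j\in S$, resampling in coordinate $j$ does not move point $i'$, so its contribution to $\delta_S$ cancels.

The remaining points are exactly those in the dyadic box $B$ that contains $U_i$ and has side $2^{-\ell_j'}$ for $j\in S$ and side $1$ otherwise. This description holds in every resampled net, because the first $\ell_j'$ scrambled digits do not change. In each net, the sum of $\mathbf 1_B\mathbf 1\{R\le k\}$ over the points equals $n|B\cap\{R\le k\}|+\widetilde O(\sqrt{n_S})$. The main terms cancel in the alternating sum, so $\delta_S=\widetilde O(\sqrt{n_S})$.

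Since $n_S$ is nonincreasing in $S$, we obtain, uniformly in $i$ and $\theta$,
$$
v_i(\theta)-V=\widetilde O(K),\qquad\partial_Sv_i(\theta)=\widetilde O(\sqrt{n_S})\quad(\emptyset\ne S\subseteq J), \tag{8}
$$
where $\partial_S=\prod_{j\in S}\partial/\partial\theta_j$.

**Step 4: Summation over the points.**

Up to sign, the inner sum in (7) equals
$$
\int_{[0,1]^J}\partial_J(h_i\circ v_i)\,\mathrm d\theta=\sum_\pi\int_{[0,1]^J}h_i^{(|\pi|)}(v_i(\theta))\prod_{S\in\pi}\partial_Sv_i(\theta)\,\mathrm d\theta,
$$
where $\pi$ ranges over the partitions of $J$ and $|\pi|$ is the number of blocks.

For $1\le r\le d$, we have $|\partial_v^rG_v|\le CK^{-r}\mathbf 1\{|R-v|\le K\}$. By (8), at all the values $v=v_i(\theta)$ this indicator is bounded by a single function $b=\mathbf 1\{y\le R\le y'\}$. Here $0\le y\le y'\le n$ are integers that depend only on $V$, and $y'-y=\widetilde O(K)$. Expanding $\Delta_\ell$ into at most $2^d$ averaging operators $Q$ and using $\mathcal E$, we get
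$$
\sum_i\sup_\theta\big|h_i^{(r)}(v_i(\theta))\big|\le CK^{-r}\sum_Q\sum_i(Qb)(U_i)=\widetilde O(K^{1-r}).
$$
The total contribution of $\pi$ to (7) is therefore
$$
\widetilde O\Big(K\prod_{S\in\pi}\frac{\sqrt{n_S}}K\Big). \tag{9}
$$

Extend $\pi$ to a partition of $\{1,\dots,d\}$ by adding the singletons outside $J$. By the definition of $J$, this can only increase the product in (9). Suppose that the extended partition has $r\le d$ blocks. If some block has $n_S=1$, then $\prod_Sn_S\le n^{r-1}$. Otherwise, $\prod_Sn_S=n^r2^{-|\ell'|}\le2^{t+d}n^{r-1}$.

In both cases, (9) is $\widetilde O((\sqrt n/K)^{r-1})$. Finally, $(\sqrt n/K)^{r-1}\le(\sqrt n/K)^{d-1}=\sqrt K$. This proves (6). ∎

The exponent in Theorem 1 balances the smoothing error $\sqrt K$ against the dependence error $(\sqrt n/K)^{d-1}$. We now show that a single score attains this balance.

## 5. A Worst-Case Example

The example rests on two lemmas. The first finds a product of independent random signs inside every scrambled digital net.

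**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $m\ge d(t+d)$. There is a deterministic shape $q$ with*
$$
m/d-t-d<q_j\le m/d,\qquad1\le\kappa:=n2^{-|q|}\le2^{t+d},
$$
*that has the following property. Let $H(x)=\prod_j(-1)^{x_{j,q_j+1}}$, where $x_{j,l}$ is the $l$th digit of $x_j$. Let $\mathcal G$ be generated by the bits $\eta_{j,w}$ with $w$ of length at most $q_j$. There are independent, $\mathcal G$-measurable fair signs $\varepsilon_{j,I}$, indexed by $j$ and the dyadic intervals $I$ of length $2^{-q_j}$, such that every bounded Borel $g$ satisfies*
$$
\mathbb E[\mathcal Dg\mid\mathcal G]=n\int gH\varepsilon, \tag{10}
$$
*where $\varepsilon(x)=\prod_j\varepsilon_{j,I_j}$ for $x\in I_1\times\dots\times I_d$. If $g$ is constant on the boxes of shape $(q_1+1,\dots,q_d+1)$, then $\mathcal Dg=n\int gH\varepsilon$.*

*Proof.* Call a shape $p$ dependent if the functionals $c_{j,l}$ with $l\le p_j$ are linearly dependent. Every shape with $|p|>m$ is dependent. By Assumption 1, no shape with $|p|\le m-t$ is dependent.

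Choose a coordinatewise minimal dependent shape subject to $p_j\le\lfloor m/d\rfloor+1$, and put $q_j=p_j-1$. The stated bounds follow from $|p|>m-t$.

By minimality, deleting any one of the functionals $c_{j,p_j}$ leaves an independent family. Hence there is exactly one nontrivial linear relation, and it involves every $c_{j,p_j}$. Write the first $p_j$ digits in coordinate $j$ as $(w_j,b_j)$, where $b_j$ is the last digit. The unscrambled points are then equally distributed over the digit patterns that satisfy
$$
\sum_j\big(b_j+\nu_j(w_j)\big)=0\pmod2, \tag{11}
$$
for certain linear forms $\nu_j$.

Scrambling maps the words $w$ of length $q_j$ bijectively to the dyadic intervals of length $2^{-q_j}$. Give the image of $w$ the sign $(-1)^{\eta_{j,w}+\nu_j(w)}$. The bijection depends only on bits at shorter words, so these signs are independent and fair.

On the image of the pattern $(w_j,b_j)_j$, we have $H\varepsilon=(-1)^{\sum_j(b_j+\nu_j(w_j))}$. By (11), each box of shape $p$ thus contains $n2^{-|p|}(1+H\varepsilon)$ scrambled points. Given $\mathcal G$, each point is uniform in its box. Both claims follow. ∎

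For an array $z=(z_{j,l})$ with $1\le j\le d$ and $l\in\{0,1,2\}$, and for $e\in\{0,1,2\}^d$, write
$$
z^e=\prod_jz_{j,e_j},\qquad z^*=\prod_jz_{j,2},\qquad P(z)=\sum_{|e|=2}z^e.
$$
Let $\chi(v)=\min\{1,\max\{0,v\}\}$. The second lemma is the only place where three coordinates are essential.

**Lemma 4.** *Let $d\ge3$, and let $Z$ be an array of independent standard normal variables. For every $\lambda>0$, there is $a\in\mathbb R$ such that*
$$
\Psi(\lambda,a):=\mathbb E\big[Z^*\chi\big(-\lambda(P(Z)+a)\big)\big]\ne0.
$$

*Proof.* We first find an integer $p$ with $\mathbb E[Z^*P(Z)^p]>0$. All coefficients in the expansion are nonnegative, and every monomial has nonnegative expectation. It therefore suffices to find one monomial that is a perfect square.

Put $Z^0=\prod_jZ_{j,0}$. The $d$ terms of $P$ whose index has an entry equal to $2$ have product $Z^*(Z^0)^{d-1}$. If $d$ is odd, multiplying this by $Z^*$ gives a square, so $p=d$ works. If $d$ is even, we also use the three terms whose indices have ones in positions $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. Their product is
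$$
Z^0\Big(Z_{1,1}Z_{2,1}Z_{3,1}\prod_{j>3}Z_{j,0}\Big)^2,
$$
so $p=d+3$ works. Consequently, $\mathbb E[Z^*\mid P(Z)]$ is not almost surely zero.

It follows that $\psi(v)=\mathbb E[Z^*\mathbf 1\{-P(Z)>v\}]$ is not identically zero. It is continuous because $P(Z)$ has no atoms, and it tends to zero as $v\to\infty$. Moreover, $\Psi(\lambda,a)=\lambda\int_a^{a+1/\lambda}\psi(v)\,\mathrm dv$. If this vanished for every $a$, then $\psi$ would be periodic and hence zero, a contradiction. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $d\ge3$, and let $0<\delta<1/2$. There are $c=c(d,t)>0$ and $m_0=m_0(d,t,\delta)$ with the following property. If $m\ge m_0$ and $\delta n\le k\le(1-\delta)n$, there are scores $s_-$ and $s_+$, each uniformly distributed on $[0,1]$, such that*
$$
\mathrm C_k(s_-)\le\frac kn-cn^{-\gamma_d},\qquad\mathrm C_k(s_+)\ge\frac kn+cn^{-\gamma_d}.
$$

*Proof.* We choose several thin boxes that control the fluctuation of the calibrated threshold. We then place half of a much smaller box within the range of that fluctuation. The argument has three steps.

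**Step 1: The boxes.**

Let $\rho=2^{-\lfloor m/(4d-2)\rfloor}$, and consider the disjoint dyadic intervals $I^{(l)}=[\rho^l/2,\rho^l)$ for $l=0,1,2$. Define
$$
\zeta_{j,l}=\big(2^{q_j}|I^{(l)}|\big)^{-1/2}\sum_{I\subseteq I^{(l)}}\varepsilon_{j,I}.
$$
These variables are independent, with mean zero and variance one. Since $1/d>1/(2d-1)$, the number of terms in each sum tends to infinity. Thus $\zeta$ converges in distribution to $Z$ as $m\to\infty$, uniformly over the nets.

For $e\in\{0,1,2\}^d$, let $B_e=\prod_jI^{(e_j)}$ and $B_e^\pm=B_e\cap\{H=\pm1\}$. The boxes $B_e$ are disjoint, and $|B_e|=2^{-d}\rho^{|e|}$. The function $H$ splits every box of shape $q$ into equal halves, so Lemma 3 gives
$$
\mathcal D\mathbf 1_{B_e^\pm}=\pm\frac n2\int_{B_e}\varepsilon=\pm\frac12\sqrt{\kappa n|B_e|}\;\zeta^e. \tag{12}
$$

Set $A^\pm=\bigcup_{|e|=2}B_e^\pm$ and $B_*=B_{(2,\dots,2)}$, and define
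$$
\sigma=2^{-1-d/2}\rho\sqrt{\kappa n},\qquad\beta=\frac{n|B_*|}2=2^{-d-1}n\rho^{2d}.
$$
By (12), $\mathcal D\mathbf 1_{A^+}=\sigma P(\zeta)$.

Both $\sigma$ and $\beta$ are integer powers of $\sqrt2$, and both are within constant factors of $n^{(d-1)/(2d-1)}$. Hence $\lambda=\sigma/\beta$ belongs to a finite set that depends only on $d$ and $t$. For each $\lambda$ in this set, fix a number $a$ given by Lemma 4.

**Step 2: The score.**

Fix a sign $\iota\in\{+,-\}$, and let $\Omega$ be the complement of $A^+\cup A^-\cup B_*$. Order the cube by listing $A^+$ first, then $\Omega$, and then $A^-\cup B_*^{-\iota}$. Insert $B_*^\iota$ into this list after volume $(k+a\sigma)/n$. Within each set, order the points by $x_1$.

Let $s(x)$ be the volume of the points that precede $x$. Then $s$ is uniform on $[0,1]$, and $R=ns$. The set $B_*^\iota$ occupies the ranks from $k+a\sigma$ to $k+a\sigma+\beta$.

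The complement of $\Omega$ has volume $O(\rho^2)=o(1)$, and $a\sigma=o(n)$. For large $m$ and $\delta n/2\le y\le(1-\delta/2)n$, we therefore have, up to a null set,
$$
\{R\le y\}=A^+\cup\big(\Omega\cap\{x_1\le z_y\}\big)\cup F_y
$$
for some $z_y$, where
$$
F_y\subseteq B_*^\iota,\qquad n|F_y|=\beta\,\chi\Big(\frac{y-k-a\sigma}\beta\Big).
$$

Any dyadic box $B$ of volume at least $2^{t-m}$ can be sliced along $x_1$ into dyadic boxes of volume $2^{t-m}$. At most one slice is cut by $\{x_1\le z\}$, so $|\mathcal D\mathbf 1_{B\cap\{x_1\le z\}}|\le2^t$. The set $\Omega$ is the cube minus a bounded number of disjoint boxes of this kind. In the above range of $y$, we conclude that
$$
D(y)=\sigma P(\zeta)+\mathcal D\mathbf 1_{F_y}+O(1). \tag{13}
$$

**Step 3: The coverage.**

Take $V=k-\sigma P(\zeta)$. By (13) and Lemma 1,
$$
V=k-D(k)+\widetilde O(\sqrt\beta)
$$
with probability $1-O(n^{-1})$. Since $\beta=O(\sqrt n)$, Lemma 2 applies.

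By (12), $|\sigma P(\zeta)|\le n|A^+|=o(n)$. Thus $V$, which takes finitely many values, always lies in the range where (13) holds. Since $\mathbb EP(\zeta)=0$,
$$
k-n\,\mathrm C_k(s)=\mathbb E\,\mathcal D\mathbf 1_{F_V}+\widetilde O(n^{1/8}). \tag{14}
$$

Given $\zeta$, the signs in different coordinates are independent, and the signs within $I^{(2)}$ are exchangeable in each coordinate. For $x\in B_*$, the conditional mean of $\varepsilon(x)$ is therefore the average of $\varepsilon$ over $B_*$. By (12), this average is $\sqrt{\kappa/(2\beta)}\,\zeta^*$. Since $H$ has sign $\iota$ on $F_y$, (10) gives
$$
\mathbb E[\mathcal D\mathbf 1_{F_y}\mid\zeta]=\iota\sqrt{\frac{\kappa\beta}2}\;\zeta^*\,\chi\Big(\frac{y-k-a\sigma}\beta\Big).
$$

We may substitute $y=V$ because $V$ is a function of $\zeta$. The function $\chi$ is bounded and continuous, and $\mathbb E(\zeta^*)^2=1$. Convergence in distribution and uniform integrability then turn (14) into
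$$
k-n\,\mathrm C_k(s)=\iota\sqrt{\frac{\kappa\beta}2}\,\big(\Psi(\lambda,a)+o(1)\big)+\widetilde O(n^{1/8}).
$$

Here $|\Psi(\lambda,a)|$ is bounded away from zero over the finitely many values of $\lambda$. Moreover, $\sqrt\beta$ has order $n^{1-\gamma_d}\ge n^{1/5}$, which dominates the error term. The two choices of $\iota$ give $s_-$ and $s_+$. ∎

Theorems 1 and 2 determine the correction that validity requires. To describe the accuracy that remains after the correction, let $\omega_n(s)$ be the smallest volume of the symmetric difference between $\{R\le\alpha n\}$ and a disjoint union of dyadic boxes, each of volume at least $2^t/n$. The boxes may have different shapes.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold with $d\ge3$. Fix $\alpha\in(0,1)$, and let $m$ be sufficiently large in terms of $d$, $t$, and $\alpha$. Let $C$ and $c$ be the constants in Theorems 1 and 2.*

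*(a) The rank $k=\lceil\alpha n+Cm^Cn^{1-\gamma_d}\rceil$ is valid. If $s(U_0)$ has no atoms, the root mean squared distance between the realized coverage at this rank and $\alpha$ is*
$$
\widetilde O\Big(\sqrt{\omega_n(s)/n}+n^{-\gamma_d}\Big).
$$

*(b) Every valid rank satisfies $k\ge\alpha n+(c/2)n^{1-\gamma_d}$. In particular, $\lceil\alpha(n+1)\rceil$ is not valid. At every valid rank, the realized coverage for the score $s(x)=x_1$ is almost surely at least $\alpha+(c/4)n^{-\gamma_d}$.*

*Proof.* (a) For large $m$ we have $k\le n$, and validity follows from Theorem 1. The net integrates the approximating union of boxes exactly. Applying Lemma 1 to the difference of the two indicators gives $D(\alpha n)=\widetilde O(\sqrt{1+n\omega_n(s)})$ with probability $1-O(n^{-4})$.

On $\mathcal E$, the relation $k-Y=D(Y)+\widetilde O(1)$ and (5) give
$$
|Y-\alpha n|\le(k-\alpha n)+|D(\alpha n)|+\widetilde O\big(\sqrt{1+|Y-\alpha n|}\big).
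$$
The last term is at most $|Y-\alpha n|/2+\widetilde O(1)$. Rearranging and dividing by $n$ proves the bound, since the exceptional events contribute $O(n^{-4})$ to the mean square.

(b) By Theorem 2, the rank $\lfloor\alpha n+(c/2)n^{1-\gamma_d}\rfloor$ is not valid. Coverage is nondecreasing in the rank, so no smaller rank is valid either. For $s(x)=x_1$, the net property gives $|D|\le2^t$, and hence $Y\ge k-2^t$. The last claim follows for large $m$. ∎

For example, suppose that $\{R\le\alpha n\}$ is convex and depends on only $d_0$ coordinates, where $2\le d_0\le d$. These coordinates need not be known. Approximation by a grid of side of order $n^{-1/d_0}$ gives $\omega_n(s)=O(n^{-1/d_0})$. For an atomless score, the error in part (a) is then $\widetilde O(n^{-1/2-1/(2d_0)})$, compared with order $n^{-1/2}$ under independent calibration.

## 6. Conclusion

We have determined the worst-case coverage exponent of conformal VaR calibration with Owen-scrambled binary digital nets of fixed quality and fixed dimension $d\ge3$. At a fixed confidence level and for large $n$, the model-free guarantee of Wang et al. (2026) fails at the usual rank. Restoring it with a deterministic rank takes a correction of $n^{(d-1)/(4d-2)}$, up to logarithmic factors.

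The worst-case scores are highly irregular and we have not optimized the constants, so the results do not measure the error for a typical portfolio at a practical sample size. The exact logarithmic factor remains open. So does the exponent for $d=2$: Theorem 1 gives a shortfall of at most $\widetilde O(n^{-5/6})$, but our construction requires three coordinates.
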